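\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}[section]

\title{On the Distance of Bisecting $k$-Means\\ from the Rate-Distortion Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bisecting $k$-means builds a hierarchy of clusters by applying $2$-means recursively. We determine, up to a universal constant, how much this greedy construction can lose on arbitrary data when a clustering is measured by its entropy. First, we show that splitting every cluster of variance above $D$ gives a partition whose entropy exceeds Shannon's rate-distortion function $R(D)$ by
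\[
O\Big(s\log\Big(2+\frac{\min\{d,2^s\}\,L}{s}\Big)\Big).
\]
Here $d$ is the ambient dimension, $s$ is the doubling dimension of the data, $\rho$ is their diameter, and $L=\log(e\rho^2/D)$. The bound holds at every resolution and needs no density, separation or sampling assumption. It is $O(d\log (2L))$ in general and $O(s^2+s\log L)$ regardless of the ambient dimension. It also holds for a polynomial-time splitting rule. Second, we prove a lower bound that matches it jointly in $s$, $d$ and $L$, for every pruning of the tree. We also show that no such guarantee holds for the number of clusters, even in the plane, but that one holds once a small fraction of the data is set aside.
\end{abstract}

\section{Introduction}

Bisecting $k$-means \cite{SKK} is a standard method for divisive hierarchical clustering. It divides the data with $2$-means and repeats the operation on each part. The same construction is called greedy tree-structured vector quantization in data compression \cite{BGGM,RG} and the $2$-means tree in the study of spatial partitions \cite{VKD}. One run produces nested clusterings at all resolutions, and a point is assigned to a cluster by a sequence of hyperplane tests.

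The method is hard to compare with an optimal clustering because its splits are never revised. An early hyperplane may pass through a group of points that should stay together, and later hyperplanes may cut the fragments again. Knowing that each split is optimal on its own says little about the accumulated damage.

We study this question for a random vector $X\in\R^d$ with law $P$. A data set corresponds to the case where $P$ is an empirical measure. For a partition $\cP$ with centroids $\mu_A=\E(X\mid X\in A)$, define
\[
\cost(\cP):=\sum_{A\in\cP}\E\big(|X-\mu_A|^2 1_{\{X\in A\}}\big),
\qquad
H(\cP):=\sum_{A\in\cP}P(A)\log\frac1{P(A)} .
\]
The first quantity is the $k$-means objective. The second is the description length of a cluster label, and it is at most $\log k$ if there are $k$ clusters. Our benchmark is the rate-distortion function
\begin{equation}\label{eq:R}
R_p(D):=\inf\big\{ I(X;\hat X)\ :\ (\E|X-\hat X|^p)^{2/p}\le D\big\},\qquad 1\le p\le 2,
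\end{equation}
where the infimum is over all $\hat X$ jointly distributed with $X$. Every partition of cost at most $D$, hierarchical or not, has entropy at least $R_2(D)$. We call the excess its \emph{redundancy}. Two questions arise:
\begin{itemize}
\item Is the redundancy of bisecting $k$-means small for every distribution and at every resolution?
\item How does it depend on the ambient and intrinsic dimensions of the data?
\end{itemize}

We answer both with matching bounds. Section~\ref{sec:upper} bounds the redundancy of any tree that uses optimal thresholds and satisfies a weak impurity decrease condition. Section~\ref{sec:rules} shows that bisecting $k$-means always satisfies this condition. Section~\ref{sec:lower} gives the lower bounds. Complete proofs are in the appendices.

\subsection{Related literature}

Greedy growing of tree-structured quantizers was developed by Riskin and Gray \cite{RG}, and optimal pruning, including pruning under an entropy constraint, by Chou et al.\ \cite{CLG}. Nobel and Olshen \cite{NO} studied termination and continuity of greedy growing. Nobel \cite{N} proved that the distortion of greedy recursive partitioning tends to zero.

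The closest quantitative results are those of Dasgupta and Freund \cite{DF} for random projection trees and of Verma et al.\ \cite{VKD} for principal direction and $2$-means trees. Under a local covariance dimension $t$, they obtain error $k^{-1/O(t)}$ with $k$ cells. The constant in the exponent is unspecified, and the algorithms are modified to make spherical splits in cells with outliers. In terms of description length, these bounds lose a constant factor relative to the rate of a worst-case $t$-dimensional source. Our bound is for the unmodified tree, and it loses an additive term relative to the optimum for the given source. On the other hand, those papers control the depth of the tree and use a different notion of dimension, so their results are not special cases of ours. Bisecting $k$-means has also been analyzed for objectives defined on the whole dendrogram \cite{MoW,WM}. Luschgy and Pag\`es \cite{LP} obtained optimal rates for a different greedy method, which inserts one center at a time and does not give nested partitions.

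Redundancy bounds that hold for all sources are known for codes designed for that purpose. Ziv \cite{Z} and Zamir and Feder \cite{ZF} proved a constant loss per coordinate for dithered quantizers, and Lastras and Berger \cite{LB} proved a constant loss for successive refinement. We take from this literature the use of an additive noise channel as an intermediate benchmark. The new task is to show that the partition chosen by the greedy algorithm carries little more information than this channel.

Our condition on splits is a weak-type version of the sufficient impurity decrease (SID) condition of Chi et al.\ \cite{CVFL} for regression trees. We verify it with the covariance formula for the impurity decrease, which Mazumder and Wang \cite{MW} use to verify SID. Our margin estimate comes from Hartigan's transfer formula \cite{Har}; see Telgarsky and Vattani \cite{TV} for the separation between clusters that this formula implies. The covering argument in Appendix~\ref{app:cover} follows the pattern of padded decompositions of doubling metrics \cite{GKL}.

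\subsection{Contributions}

Our first contribution is a non-asymptotic comparison of bisecting $k$-means with the best possible code for the same data. We know of no earlier comparison of this kind for arbitrary distributions. It implies that the tree reaches the optimal $k$-means cost with entropy $\log k$ plus an additive term, for all $k$ at once. It also implies that the entropy grows with the exact covering dimension of the data, with constants that do not depend on the ambient dimension.

Our second contribution is a set of lower bounds. They show that the additive term is optimal up to a universal constant, including its quadratic dependence on the doubling dimension and its doubly logarithmic dependence on the resolution. They also show that the entropy cannot be replaced by the logarithm of the number of clusters.

\subsection{Basics of bisecting $k$-means}\label{sec:basics}

A node is a convex set $A\subseteq\R^d$ with $P(A)>0$, and the root is $\R^d$. We write $\Pb_A$ and $\E_A$ for probability and expectation given $X\in A$. Dividing $A$ according to an event $S$ reduces the conditional cost by
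\begin{equation}\label{eq:gain}
\Pb_A(S)\Pb_A(S^c)\,\big|\E_A(X|S)-\E_A(X|S^c)\big|^2
=\frac{|\E_A((X-\mu_A)1_S)|^2}{\Pb_A(S)\Pb_A(S^c)} .
\end{equation}
This is the coordinatewise sum of a standard identity; see \cite[Lemma B.1]{MW}. The \emph{$2$-means tree} splits each node by the perpendicular bisector of an optimal pair of centers, with ties broken arbitrarily. Optimal centers exist and are the centroids of their cells \cite[Section 4]{GL}. The resulting split maximizes \eqref{eq:gain} over all events.

We work with a larger class of trees. In a \emph{threshold tree}, each node $A$ has a unit vector $u_A$ such that $W=\ip{u_A}{X}$ is not constant under $\Pb_A$. Let $a_0<a_1$ minimize $\E_A\min_i(W-a_i)^2$ and put $\theta_A=(a_0+a_1)/2$. The children of $A$ are
\[
A_0=\{x\in A:\ip{u_A}{x}\le\theta_A\},\qquad A_1=A\setminus A_0 ,
\]
and $a_i=\E_{A_i}W$. Define
\[
v_A:=\Pb_A(A_0)\Pb_A(A_1),\qquad \delta_A:=a_1-a_0,\qquad \Delta(A):=v_A\delta_A^2 .
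\]
Thus $\Delta(A)$ is the largest decrease in the variance of $W$ that any division of $A$ into two parts can achieve. A node on which $X$ is almost surely constant is not split, and has $\Delta(A)=0$.

The $2$-means tree is a threshold tree, with $u_A$ along the line through the two optimal centers. Indeed, these centers are optimal among all pairs on that line. For this tree, $\Delta(A)$ is the maximum of \eqref{eq:gain}.

A \emph{pruning} is a family of disjoint nodes of total probability one. We use the following stopping rule:
\begin{equation}\label{eq:stop}
\text{split $A$ as long as }\ \big(\E_A|X-\mu_A|^p\big)^{2/p}>D .
\end{equation}
Let $\cP_{p,D}$ be the family of nodes at which the rule stops. For $p=2$, the rule splits every cluster whose variance exceeds $D$. The families $\cP_{p,D}$ become finer as $D$ decreases.

\subsection{Notations}

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $h$ is the binary entropy function. The letters $C$ and $c$ denote positive universal constants that may change between occurrences. We write $\OPT_k:=\min_{z_1,\dots,z_k}\E\min_i|X-z_i|^2$.

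\section{Entropy bound under a weak SID property}\label{sec:upper}

We need one assumption on the data and one on the splits.

\begin{assumption}\label{ass:data}
(Doubling dimension) We have $\E|X|^2<\infty$, and $X$ takes values in a closed set $\cX\subseteq\R^d$ with the following property for some $s\ge1$. For every $r>0$, every subset of $\cX$ of diameter at most $r$ can be covered by at most $2^s$ sets of diameter at most $r/2$.
\end{assumption}

The covering property always holds with $s=4d$, because a ball of radius $r$ is covered by $9^d$ balls of radius $r/4$. Smaller values of $s$ describe data of low intrinsic dimension.

\begin{assumption}\label{ass:sid}
(Weak sufficient impurity decrease) There is $\kappa\ge1$ such that every node $A$ of the threshold tree satisfies
\[
\Pb_A\big(|X-\mu_A|>t\big)\le \frac{\kappa\,\Delta(A)}{t^2}\qquad\text{for all }t>0 .
\]
\end{assumption}

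The usual SID condition would read $\E_A|X-\mu_A|^2\le\kappa\Delta(A)$, and it implies Assumption~\ref{ass:sid} by Markov's inequality. The weak version has the advantage that outliers cannot make it fail for the $2$-means tree, as we show in Section~\ref{sec:rules}.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:data} and~\ref{ass:sid} hold, and let $p\in[1,2]$ and $D>0$. If $p<2$, set $L:=(2-p)^{-2}$. If $p=2$, suppose that $\cX$ has diameter $\rho<\infty$ and $D\le\rho^2$, and set $L:=\log(e\rho^2/D)$. Then $\cP_{p,D}$ is a pruning, and the following statements hold.

(i) Its entropy satisfies
\begin{equation}\label{eq:main}
R_p(D)\ \le\ H(\cP_{p,D})\ \le\ R_p(D)+Cs\log\Big(2+\frac{\kappa L}{s}\Big).
\end{equation}

(ii) Suppose that some $k$ centers satisfy $(\E\min_i|X-z_i|^p)^{2/p}\le D$. Then for every $\varepsilon\in(0,1)$, there is a family of at most
\[
k\,\Big(\frac{C(\kappa+s)L}{\varepsilon}\Big)^{2s}
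\]
cells of $\cP_{p,D}$ whose total probability is at least $1-\varepsilon$.
\end{theorem}

The coefficient of $R_p(D)$ in \eqref{eq:main} is one, and $\kappa$ affects only the additive term. Iterating a one-step decrease of the variance would instead place $\kappa$ in the exponent of the rate. For $p<2$ the additive term does not depend on $D$, so the total loss stays bounded however deep the tree is grown. The rule \eqref{eq:stop} uses no knowledge of $s$, $\kappa$ or $\rho$.

\section{Splitting rules satisfying the weak SID condition}\label{sec:rules}

For a unit vector $u$, let $\Delta_u(A)$ be the decrease in the variance of $\ip{u}{X}$ given by its optimal threshold. It is enough for a split to do as well as a suitable family of directions.

\begin{proposition}\label{prop:sid}
Suppose Assumption~\ref{ass:data} holds, and that at each split node $\Delta(A)\ge\Delta_u(A)$ for all $u$ in a family $\mathcal U_A$. Then Assumption~\ref{ass:sid} holds with

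(i) $\kappa=48d$, if $\mathcal U_A$ contains the support of $\xi/\sqrt d$, where $\xi$ is a vector of $4$-wise independent uniform signs;

(ii) $\kappa=6\cdot8^s$, if $\mathcal U_A$ contains $(x-\mu_A)/|x-\mu_A|$ for all $x\in(\cX\cap A)\setminus\{\mu_A\}$.
\end{proposition}

\begin{example}\label{ex:2means}
(Bisecting $k$-means) The $2$-means split does as well as every direction. Hence we may take $\kappa=\min\{48d,\,6\cdot 8^s\}$.
\end{example}

Exact $2$-means is NP-hard when $d$ is part of the input \cite{DF}. The same value of $\kappa$ can be reached efficiently.

\begin{example}\label{ex:poly}
(A polynomial-time rule) Let $\cX$ be a set of $n$ points. There is a $4$-wise independent sign vector with an explicit support of size $O(d^2)$ \cite{ABI}. Try these directions and the at most $n$ directions in part (ii), find the optimal threshold along each by sorting, and keep the direction with the largest $\Delta_u(A)$. Again $\kappa=\min\{48d,\,6\cdot 8^s\}$.
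\end{example}

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, the trees of Examples~\ref{ex:2means} and~\ref{ex:poly} satisfy, under Assumption~\ref{ass:data} alone,
\begin{equation}\label{eq:cor}
H(\cP_{p,D})\le R_p(D)+C\,\Psi(s,d,L),\qquad
\Psi(s,d,L):=s\log\Big(2+\frac{\min\{d,2^s\}L}{s}\Big).
\end{equation}
In particular, the following hold for bounded data.

(i) For every $k$ with $D:=\OPT_k>0$, the partition $\cP_{2,D}$ has cost at most $\OPT_k$ and entropy at most $\log k+Cd\log(2L)$.

(ii) If $\cX$ is covered by $(M/r)^t$ balls of radius $r$ for all $r\le\rho$, then
\[
H(\cP_{2,D})\le \frac t2\log\frac{M^2}{D}+C(s^2+s\log L).
\]
\end{corollary}

Part (ii) says that the cost at entropy $H$ is at most $e^{-(2/t-o(1))H}$, uniformly in the ambient dimension. The proofs for this section are in Appendix~\ref{app:rules}.

\section{Tightness of the bounds}\label{sec:lower}

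The next theorem applies to every pruning of the $2$-means tree. Hence no other stopping rule or order of splitting can improve \eqref{eq:cor} for $p=2$.

\begin{theorem}\label{thm:lower}
Let $16\le s\le 4d$ and $L\ge6$. There are a finitely supported distribution on $\R^d$ that satisfies Assumption~\ref{ass:data}, with diameter $\rho$, and a level $D\le\rho^2$ with $\log(e\rho^2/D)\le L$, such that every pruning $\cP$ of its $2$-means tree with $\cost(\cP)\le D$ satisfies
\[
H(\cP)\ \ge\ R_2(D)+c\,\Psi(s,d,L).
\]
\end{theorem}

Thus the worst-case redundancy of bisecting $k$-means is $\Theta(\Psi(s,d,L))$ in this range. It is $\Theta(d\log L)$ for unrestricted data in $\R^d$, and $\Theta(s^2+s\log L)$ for data of doubling dimension $s$ in unrestricted ambient dimension.

One might hope that $k\,e^{O(\Psi)}$ clusters always suffice to reach $\OPT_k$. Theorem~\ref{thm:main}(ii) gives a bound of this type for most of the data. The second part of the next result shows that it fails for all of the data.

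\begin{proposition}\label{prop:count}
Let $\alpha\ge1$.

(i) For every even $k$, there is a finitely supported distribution on $\R^k$ such that every pruning of its $2$-means tree with cost at most $\alpha\,\OPT_k$ has at least $2^{ck/\alpha-2}$ cells.

(ii) For every power of two $k\ge4$, there are a finitely supported distribution on $\R^2$ and a level $D\ge\OPT_k$, with $\log(e\rho^2/D)\le C\log(k\alpha)$, such that every pruning of its $2$-means tree with at most $k^2/16$ cells has cost at least $\alpha D$.
\end{proposition}

Both results are proved in Appendix~\ref{app:lower}. The examples have the form $X=(U,V)$ with independent components. Resolving $V$ is necessary to reach the target cost, but no single split gains much from it. The tree therefore reads the digits of $U$ first.

\section{Proof sketch of Theorem~\ref{thm:main}}

Let $\Pi_\tau$ be the partition obtained by stopping at the first node with $\Delta(A)\le\tau$. For $\tau=D/(4\kappa L)$, Assumption~\ref{ass:sid} shows that it refines $\cP_{p,D}$. Let $T$ be the cell of $\Pi_\tau$ that contains $X$, and let $Y=X+\sqrt\tau Z$ with $Z$ standard Gaussian. Then
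\[
H(T)\le I(X;Y)+H(T\mid Y).
\]
A covering argument bounds $I(X;Y)$ by the right side of \eqref{eq:main}. The term $H(T\mid Y)$ measures the fragmentation caused by the greedy splits, and we bound it in two steps.

First, an optimal threshold has little mass near it, since otherwise moving that mass across would lower the cost. It follows that, given $Y$, the outcome of the split at $A$ has entropy at most $Cv_A(\tau/\Delta(A))^{1/3}$.

Second, we limit the amount of splitting at each scale $\tau'$. By the first step, a split with $\Delta(A)\approx\tau'$ shares information at least $v_A$ with a copy of $X$ perturbed by noise of variance $c\tau'$. Such splits occur inside cells of $\Pi_{\tau'}$. These cells are small by Assumption~\ref{ass:sid}, so the perturbed copy has only a bounded amount of information to share. This gives
\[
\sum_{A:\ \tau'/2<\Delta(A)\le\tau'}P(A)\,v_A\le Cs\log(2+\kappa/s).
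\]
Summing over $\tau'=2\tau,4\tau,\dots$ bounds $H(T\mid Y)$ by a convergent geometric series.

\section{Conclusion and discussions}

We have determined the worst-case redundancy of bisecting $k$-means, up to a universal constant, as a function of the ambient dimension, the doubling dimension and the resolution. The upper bound uses only the optimality of each threshold and a weak-type bound on the spread of each cell.

The constants in our proof are large, and we have not tried to optimize them. The upper bound is proved for the stopping rule \eqref{eq:stop}, and we make no claim for other orders of splitting, such as always choosing the most populous cluster. We also do not determine how many clusters are needed to reach $\OPT_k$ when no data may be set aside. Proposition~\ref{prop:count} gives only lower bounds for that question.

\appendix

\section{Proof of Theorem~\ref{thm:main}}

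\subsection{Notations}

Let $Z$ be a standard Gaussian vector in $\R^d$, independent of all other variables, and put $Y_\sigma:=X+\sigma Z$. For a split node $A$, let $B_A$ indicate which child contains $X$. We write $H_A$ and $I_A$ for entropy and mutual information under $\Pb_A$.

For $\tau>0$, let $\Pi_\tau$ be the family of nodes that have $\Delta(A)\le\tau$ and have no proper ancestor with this property. By \eqref{eq:gain}, splitting $A$ lowers the total cost by at least $P(A)\Delta(A)$. Hence $\sum_AP(A)\Delta(A)\le\E|X|^2$, and almost surely the path of $X$ contains only finitely many nodes with $\Delta(A)>\tau$. Therefore $\Pi_\tau$ is a pruning.

\subsection{Technical lemmas}

The first lemma bounds the mass near an optimal threshold.

\begin{lemma}\label{lem:margin}
For every split node $A$ and every $t\in[0,\delta_A/4]$,
\[
\Pb_A\big(|\ip{u_A}{X}-\theta_A|\le t\big)\le 64\,v_A\,t/\delta_A .
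\]
\end{lemma}

\begin{proof}
Drop the subscript $A$, and let $W=\ip{u}{X}-\theta$. The two children have conditional probabilities $q_0$ and $q_1$, and $W$ has means $-\delta/2$ and $\delta/2$ on them. Suppose $S=\{-t\le W\le0\}$ has conditional probability $w>0$, and let $-z$ be the mean of $W$ on $S$. Then $0\le z\le t<\delta/2$, so $w<q_0$.

Move $S$ from the left child to the right child and recompute the means. By the decomposition of variance, the within-cluster variance of $W$ changes by
\[
\frac{wq_1}{q_1+w}\Big(\frac\delta2+z\Big)^2-\frac{wq_0}{q_0-w}\Big(\frac\delta2-z\Big)^2 .
\]
This is nonnegative because the split is optimal. Since $1/q_0+1/q_1=1/v$, we obtain
\[
1+\frac wv\le\frac{1+w/q_1}{1-w/q_0}\le\Big(\frac{\delta+2z}{\delta-2z}\Big)^2
=1+\frac{8z\delta}{(\delta-2z)^2}\le1+\frac{32t}{\delta}.
\]
Thus $w\le32vt/\delta$. The same argument applies to $\{0<W\le t\}$.
\end{proof}

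It follows that the outcome of a split can be predicted from a noisy copy of $X$.

\begin{lemma}\label{lem:equiv}
If $0<\sigma^2\le\Delta(A)$, then
$H_A(B_A\mid Y_\sigma)\le70\,v_A\,(\sigma^2/\Delta(A))^{1/3}$.
\end{lemma}

\begin{proof}
Keep the notation above, and let $G=\ip{u}{Z}$. Predict $B_A$ from the side of the hyperplane on which $Y_\sigma$ falls. An error requires $|W|\le\sigma|G|$. Condition on $G$ and apply Lemma~\ref{lem:margin} when $\sigma|G|\le\delta/4$. The error probability $\eta$ then satisfies
\[
\eta\le\frac{64v\sigma}{\delta}\,\E|G|+\Pb\Big(|G|>\frac{\delta}{4\sigma}\Big)
\le\frac{64v\sigma}{\delta}+\frac{128\sigma^3}{\delta^3}
\le\frac{192v\sigma}{\delta}=\frac{192\,v^{3/2}\sigma}{\sqrt{\Delta(A)}} .
\]
The second inequality uses $\E|G|^3\le2$, and the third uses $\sigma^2\le v\delta^2$. Since $B_A$ is determined by $Y_\sigma$ and the indicator of an error,
\[
H_A(B_A\mid Y_\sigma)\le h(\eta)\le\eta\log(e/\eta)\le2\eta^{2/3}.
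\]
It remains to note that $2\cdot192^{2/3}<70$.
\end{proof}

The next lemma bounds the information that a doubling set can send through a Gaussian channel.

\begin{lemma}\label{lem:cap}
Let $X'$ be any random vector in $\cX$ that is independent of $Z$. For all $y\in\R^d$ and $\sigma>0$,
\[
I(X';X'+\sigma Z)\le3s\log\Big(2+\frac{4\,\E|X'-y|}{\sigma\sqrt s}\Big).
\]
\end{lemma}

\begin{proof}
Let $r=\sigma\sqrt s$, and let $J(x)$ be the least integer $j\ge0$ with $|x-y|\le2^jr$. Then $2^{J(x)+1}\le2+4|x-y|/r$. The set $\{x\in\cX:J(x)=j\}$ has diameter at most $2^{j+1}r$. It can therefore be partitioned into at most $2^{s(j+1)}$ Borel pieces of diameter at most $r$. Give each of these pieces the weight $2^{-(s+1)(j+1)}$. The weights of all pieces sum to at most one. If $Q$ is the piece containing $X'$, the inequalities of Gibbs and Jensen give
\[
H(Q)\le(s+1)\,\E\log2^{J(X')+1}\le2s\log\big(2+4\,\E|X'-y|/r\big).
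\]
Fix a point $x_Q$ in each piece. Mutual information is at most the average divergence of the channel output from any fixed distribution. Using $N(x_Q,\sigma^2 \mathrm{Id})$, we get
\[
I(X';X'+\sigma Z\mid Q)\le\frac{\E|X'-x_Q|^2}{2\sigma^2}\le\frac s2 .
\]
Adding the two bounds and using $\log2>1/2$ proves the lemma.
\end{proof}

We can now bound the amount of splitting at one scale. Let $c_0:=70^{-3}$ and
\[
\Gamma:=3s\log\Big(2+8\sqrt{\frac{2\kappa}{c_0s}}\Big),
\qquad\text{so that}\qquad
1\le\Gamma\le Cs\log(2+\kappa/s)\le C(\kappa+s).
\]

\begin{lemma}\label{lem:budget}
For every $\tau>0$, we have
$\sum_{A:\,\tau/2<\Delta(A)\le\tau}P(A)\,v_A\le\Gamma$,
where the sum is over nodes of the entire tree.
\end{lemma}

\begin{proof}
Let $\sigma^2=c_0\tau/2$. For each node $A$ in the sum, Lemma~\ref{lem:equiv} gives $H_A(B_A\mid Y_\sigma)\le v_A$. Also $H_A(B_A)\ge2v_A$, because $h(q)\ge2q(1-q)$. Hence
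\begin{equation}\label{eq:info}
I_A(B_A;Y_\sigma)\ge v_A .
\end{equation}
Each such node is equal to, or descends from, a unique $F\in\Pi_\tau$. Apply the chain rule to the first $n$ splits below $F$, use that their outcomes are functions of $X$, and let $n\to\infty$. This gives
\begin{equation}\label{eq:chain}
\sum_{\text{split nodes }A\subseteq F}\frac{P(A)}{P(F)}\,I_A(B_A;Y_\sigma)\le I_F(X;Y_\sigma).
\end{equation}
By Assumption~\ref{ass:sid},
\[
\E_F|X-\mu_F|\le\int_0^\infty\min\{1,\kappa\tau/t^2\}\,dt=2\sqrt{\kappa\tau}.
\]
Lemma~\ref{lem:cap} with $y=\mu_F$ therefore gives $I_F(X;Y_\sigma)\le\Gamma$. Multiply \eqref{eq:chain} by $P(F)$, sum over $F\in\Pi_\tau$, and use \eqref{eq:info}.
\end{proof}

Applying Lemma~\ref{lem:budget} to the ranges $(2^i\tau,2^{i+1}\tau]$ for $i\ge0$, we obtain
\begin{equation}\label{eq:geom}
\sum_{A:\,\Delta(A)>\tau}P(A)\,v_A\Big(\frac{\tau}{\Delta(A)}\Big)^{\gamma}\le\frac{\Gamma}{1-2^{-\gamma}}
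\qquad\text{for all }\gamma,\tau>0 .
\end{equation}

\subsection{Completing the proof of part (i)}

From now on, set $\tau:=D/(4\kappa L)$. We first check that every $F\in\Pi_\tau$ meets the stopping criterion. If $p<2$, integrating Assumption~\ref{ass:sid} gives
\[
\big(\E_F|X-\mu_F|^p\big)^{2/p}\le\kappa\tau\Big(\frac2{2-p}\Big)^{2/p}\le4L\kappa\tau=D .
\]
If $p=2$, then $|X-\mu_F|\le\rho$, and
\[
\E_F|X-\mu_F|^2\le\int_0^{\rho^2}\min\{1,\kappa\tau/t\}\,dt
=\kappa\tau\log\frac{e\rho^2}{\kappa\tau}=\frac{D}{4L}\big(L+\log(4L)\big)\le D .
\]
Hence $\cP_{p,D}$ is a pruning, and $\Pi_\tau$ refines it. The lower bound in \eqref{eq:main} follows by taking $\hat X$ in \eqref{eq:R} to be the centroid of the cell of $\cP_{p,D}$ that contains $X$.

For the upper bound, let $Y=Y_{\sqrt\tau}$. Let $T_n$ be the node reached by $X$ after $n$ splits, where the path is stopped on reaching $\Pi_\tau$. Every node split along the way has $\Delta(A)>\tau$. The chain rule, Lemma~\ref{lem:equiv} and \eqref{eq:geom} give
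\[
H(T_n\mid Y)\le\sum_{A:\,\Delta(A)>\tau}P(A)\,H_A(B_A\mid Y)\le\frac{70\,\Gamma}{1-2^{-1/3}}\le340\,\Gamma .
\]
Therefore $H(T_n)=I(T_n;Y)+H(T_n\mid Y)\le I(X;Y)+340\,\Gamma$. Each cell of $\Pi_\tau$ is a value of $T_n$ for all large $n$, so
\begin{equation}\label{eq:HI}
H(\cP_{p,D})\le H(\Pi_\tau)\le\liminf_nH(T_n)\le I(X;Y)+340\,\Gamma .
\end{equation}

Now let $\hat X$ be feasible in \eqref{eq:R}, so that $\E|X-\hat X|\le\sqrt D$. Apply Lemma~\ref{lem:cap} to the conditional law of $X$ given $\hat X=y$, and average over $y$ using Jensen's inequality. We find
\[
I(X;Y)\le I(X;\hat X)+I(X;Y\mid\hat X)\le I(X;\hat X)+3s\log\Big(2+8\sqrt{\kappa L/s}\Big).
\]
Take the infimum over $\hat X$ and substitute in \eqref{eq:HI}. Since $L\ge1$, this proves \eqref{eq:main}. \qed

\subsection{Completing the proof of part (ii)}\label{app:cover}

Let $r:=\varepsilon\sqrt\tau/(220\,\Gamma)$. Call a point \emph{safe} if it lies in a cell of $\Pi_\tau$ and is at distance more than $r$ from every hyperplane on the path to that cell. A node with $\Delta(A)>\tau$ has $\delta_A\ge2\sqrt{\Delta(A)}\ge4r$, because $v_A\le1/4$. By Lemma~\ref{lem:margin} and \eqref{eq:geom},
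\[
\Pb(X\text{ is not safe})\le\sum_{A:\,\Delta(A)>\tau}P(A)\,\frac{32\,v_A\,r}{\sqrt{\Delta(A)}}
\le\frac{32\,r}{\sqrt\tau}\cdot\frac{\Gamma}{1-2^{-1/2}}\le\frac\varepsilon2 .
\]

By Markov's inequality, $X$ is within distance $r':=2\sqrt D/\varepsilon$ of one of the $k$ centers with probability at least $1-\varepsilon/2$. By Assumption~\ref{ass:data}, the part of $\cX$ in these $k$ balls is covered by at most $k(4r'/r)^s$ sets of diameter at most $r$. If such a set contains a safe point, then the whole set lies in the same cell of $\Pi_\tau$ as that point. Hence at most $k(4r'/r)^s$ cells of $\Pi_\tau$ carry probability at least $1-\varepsilon$. The same is then true of the coarser partition $\cP_{p,D}$. Finally,
\[
\frac{4r'}{r}=\frac{3520\,\Gamma\sqrt{\kappa L}}{\varepsilon^2}\le\Big(\frac{C(\kappa+s)L}{\varepsilon}\Big)^2 ,
\]
which gives the stated count. \qed

\section{Proofs in Section~\ref{sec:rules}}\label{app:rules}

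\subsection{Proof of Proposition~\ref{prop:sid}}

There is nothing to prove at a node on which $X$ is constant. At any other node, apply the one-dimensional form of \eqref{eq:gain} to the event $\{\ip{u}{X-\mu_A}\ge t\}$, and to the same event for $-u$. This gives
\begin{equation}\label{eq:dir}
\Pb_A\big(\pm\ip{u}{X-\mu_A}\ge t\big)\le\frac{\Delta_u(A)}{t^2}\le\frac{\Delta(A)}{t^2},\qquad u\in\mathcal U_A,\ t>0 .
\end{equation}

(i) For fixed $y$, we have $\E\ip{\xi}{y}^2=|y|^2$ and $\E\ip{\xi}{y}^4\le3|y|^4$. By the Paley--Zygmund inequality, $\ip{\xi}{y}^2\ge|y|^2/2$ with probability at least $1/12$. Taking $\xi$ independent of $X$ and using \eqref{eq:dir},
\[
\frac1{12}\,\Pb_A(|X-\mu_A|>t)\le\E_\xi\,\Pb_A\Big(\big|\ip{\xi/\sqrt d}{X-\mu_A}\big|\ge\frac{t}{\sqrt{2d}}\Big)\le\frac{4d\,\Delta(A)}{t^2}.
\]

(ii) The shell $\{x\in\cX\cap A:t<|x-\mu_A|\le2t\}$ has diameter at most $4t$. It is therefore a union of at most $8^s$ pieces of diameter at most $t/2$. Take a point $x$ in a piece and let $u=(x-\mu_A)/|x-\mu_A|$. Every $y$ in that piece satisfies $\ip{u}{y-\mu_A}\ge t/2$. By \eqref{eq:dir}, the piece has conditional probability at most $4\Delta(A)/t^2$. Summing over the pieces and over the shells with inner radii $t,2t,4t,\dots$ gives
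$\Pb_A(|X-\mu_A|>t)\le\frac{16}3\,8^s\Delta(A)/t^2$. \qed

\subsection{Proof of Corollary~\ref{cor:main}}

If $d\le2^s$, use $\kappa=48d$ in \eqref{eq:main}. Otherwise use $\kappa=6\cdot8^s$ and note that
\[
\log(2+6\cdot8^sL/s)\le Cs+\log(2+2^sL/s)\le C\log(2+2^sL/s).
\]
This proves \eqref{eq:cor}. For (i), take $s=4d$ and use $R_2(\OPT_k)\le\log k$. For (ii), mapping $X$ to the nearest center of a cover of radius $\sqrt D$ gives $R_2(D)\le t\log(M/\sqrt D)$. Moreover, $\Psi(s,d,L)\le C(s^2+s\log L)$. \qed

\section{Proofs in Section~\ref{sec:lower}}\label{app:lower}

\subsection{Technical lemmas}

For integers $g,\ell\ge1$ and reals $a>0$ and $\beta\in(0,1/8]$, define $U\in\R^g$ by
\begin{equation}\label{eq:U}
U_j=a\sum_{i=0}^{\ell-1}\beta^i\xi_{ij},\qquad j=1,\dots,g,
\end{equation}
where the $\xi_{ij}$ are independent uniform signs.

\begin{lemma}\label{lem:rigid}
There is a universal $\beta\in(0,1/8]$ with the following property. Let $V$ be centered, finitely supported and independent of $U$. Suppose that
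\begin{equation}\label{eq:V}
|\E(V1_E)|^2\le a^2\beta^{2\ell}\,\Pb(E)\qquad\text{for every event }E .
\end{equation}
Then in any $2$-means tree of $X=(U,V)$, every node of depth less than $g\ell$ is split according to one sign $\xi_{ij}$ that is not yet fixed. In particular, a node of depth $m\le g\ell$ has probability $2^{-m}$, and $V$ has its original law on that node.
\end{lemma}

\begin{proof}
We show by induction that the signs are fixed in order of their level $i$. Consider a node at which all signs of levels below $i$ are fixed, the free signs of level $i$ are indexed by $J\ne\emptyset$, and all later signs are free. Condition on this node, center $X$, and divide by $a\beta^i$. Then
\[
X=(\xi+\zeta,\ V'),\qquad \xi=\sum_{j\in J}\xi_je_j ,
\]
where $\xi$, $\zeta$ and $V'$ are independent. The coordinates of $\zeta$ are independent, centered and bounded by $2\beta$. Also $|\E(V'1_E)|^2\le\beta^2\Pb(E)$ for all events $E$. The constants $C$ below do not depend on $\beta$.

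Let $S$ be an optimal split, and let $f$ be its indicator standardized to mean zero and variance one. By \eqref{eq:gain}, its decrease is $|\E(Xf)|^2$. Splitting on a free sign $\xi_j$ gives decrease one, so $|\E(Xf)|\ge1$.

\emph{Step 1: $S$ is close to the split on one sign.}
Let $\pi=\min\{\Pb(S),\Pb(S^c)\}$. We have $|\E(\zeta f)|\le2\beta$ and $|\E(V'f)|^2\le\beta^2/(1-\pi)\le2\beta^2$. Thus $|\E(\xi f)|\ge1-4\beta$. So there is a unit vector $u\in\R^J$ such that $W=\sum_{j\in J}u_j\xi_j$ satisfies
\[
\E(Wf)\ge1-4\beta\ge1/2,\qquad \E(W-f)^2\le8\beta .
\]
Since $\E W^4\le3$, H\"older's inequality gives $\E(Wf)\le3^{1/4}\pi^{3/4}/\sqrt{\pi/2}\le2\pi^{1/4}$. Hence $\pi\ge4^{-4}$ and $|f|\le16$. Since also $\E W^6\le15$, the Cauchy--Schwarz inequality gives
\[
|\E W^3-\E f^3|+|\E W^4-\E f^4|\le C\sqrt\beta .
\]
A standardized two-valued variable satisfies $f^2=1+(\E f^3)f$, and so $\E f^4=1+(\E f^3)^2$. As $\E W^3=0$, it follows that
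\[
3-2\sum_ju_j^4=\E W^4\le1+C\sqrt\beta .
\]
Therefore $\max_ju_j^2\ge\sum_ju_j^4\ge1-C\sqrt\beta$. Relabel the coordinates so that the maximum is attained at $j=1$. Replacing $(S,u)$ by $(S^c,-u)$ if necessary, assume $u_1>0$. Then $\E(W-\xi_1)^2=2-2u_1\le C\sqrt\beta$. With $F=\operatorname{sign}f$, we conclude that
\[
\theta:=\Pb(F\ne\xi_1)\le\E(f-\xi_1)^2\le C\sqrt\beta .
\]

\emph{Step 2: $\theta=0$.}
Take $\beta$ small enough that $\theta\le1/4$. The decrease of $S$ equals $|\E(XF)|^2/(1-(\E F)^2)$, and $|\E F|\le2\theta$. For the first coordinate,
\[
|\E(X_1F)|=\big|1-2\theta+\E(\zeta_1(F-\xi_1))\big|\le1-2\theta+4\beta\theta\le1-3\theta/2 ,
\]
and the square of this is at most $1-2\theta$.

Let $X'$ collect the other coordinates of $\xi+\zeta$. They are independent, centered and bounded by $2$, so every unit linear functional of $X'$ has fourth moment at most $C$. Since $X'$ is independent of $\xi_1$, H\"older's inequality gives
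$|\E(X'F)|=|\E(X'(F-\xi_1))|\le C\theta^{3/4}$.
Finally, $(F-\xi_1)/2$ is the difference of the indicators of two events of probability at most $\theta$. Hence $|\E(V'F)|=|\E(V'(F-\xi_1))|\le4\beta\sqrt\theta$. Altogether,
\[
1\le\frac{1-2\theta+C\theta^{3/2}+16\beta^2\theta}{1-4\theta^2}.
\]
If $\theta>0$, this gives $2\le4\theta+C\sqrt\theta+16\beta^2$. Since $\theta\le C\sqrt\beta$, that is false for a sufficiently small universal $\beta$. So $\theta=0$, and the induction is complete.
\end{proof}

We fix this value of $\beta$. For integers $n,K\ge1$, define $V_{n,K}\in\R^n$ as follows. For $1\le j\le n$ and $0\le i<K$, it takes each of the two values $\pm2^ie_j$ with probability $4^{-i}/(2nK)$. It is zero with the remaining probability.

\begin{lemma}\label{lem:V}
The vector $V=V_{n,K}$ is centered and has the following properties.

(i) $\E|V|^2=1$ and $H(V)\le\log(2n)+3$.

(ii) $|\E(V1_E)|^2\le6\,\Pb(E)/(nK)$ for every event $E$.

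(iii) Every subset of its support of diameter at most $r$ is covered by $9n$ sets of diameter at most $r/4$.
\end{lemma}

\begin{proof}
(i) Each of the $K$ levels contributes $1/K$ to $\E|V|^2$. Apply Gibbs' inequality to $|V|$, with weight $1/2$ on the value $0$ and weight $2^{-i-2}$ on the value $2^i$. This gives $H(|V|)\le(1+\sum_{i\ge0}(i+2)4^{-i})\log2\le3$. Given $|V|$, there are at most $2n$ possible values of $V$.

(ii) Let $\lambda=4/(3nK)$. For a unit vector $u$ and $t>0$,
\[
\Pb(|\ip uV|>t)\le\frac1{nK}\sum_j\ \sum_{i:\,2^i|u_j|>t}4^{-i}\le\frac{\lambda}{t^2}.
\]
Hence $|\E(\ip uV1_E)|\le\int_0^\infty\min\{\Pb(E),\lambda/t^2\}\,dt=2\sqrt{\lambda\Pb(E)}$, and $4\lambda\le6/(nK)$.

(iii) Distinct points $x,y$ of the support satisfy $|x-y|\ge\max\{|x|,|y|\}/2$. So if the subset has at least two points, all of them have norm at most $2r$. Those of norm at most $r/8$ form a set of diameter at most $r/4$. At most $8n$ points have norm in $(r/8,2r]$.
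\end{proof}

Combining the two lemmas shows that any accurate pruning must go deep.

\begin{lemma}\label{lem:deep}
Let $X=(U,V_{n,K})$ with independent components, and suppose $6/(nK)\le a^2\beta^{2\ell}$. In any pruning of its $2$-means tree with cost at most $1/2$, the cells of probability at most $2^{-g\ell}$ have total probability at least $1/2$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:V}(ii) gives \eqref{eq:V}. By Lemma~\ref{lem:rigid}, a node of depth at most $g\ell$ has conditional variance at least $\E|V_{n,K}|^2=1$. Such nodes therefore carry probability at most $1/2$ in the pruning. Every deeper node has probability at most $2^{-g\ell}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\Lambda:=\min\{d,2^s\}L/s$ and $g:=\lfloor s/16\rfloor\ge s/32$. Let $\Lambda_0$ be a sufficiently large universal constant.

\underline{(Case 1)} $\Lambda\ge\Lambda_0$. Set
\[
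n:=\big\lfloor\min\{d/2,\ 2^{s/2}/9\}\big\rfloor,\quad K:=\lfloor L/3\rfloor,\quad
a:=\frac1{4\sqrt g},\quad
\ell:=\Big\lfloor\frac{\log(nK/(96g))}{2\log(1/\beta)}\Big\rfloor .
\]
Since $2^s\ge s^4$ for $s\ge16$, we have
\[
\frac{nK}{g}\ge\frac{c\min\{d,2^{s/2}\}L}{s}\ge c\,\Lambda^{1/3}.
\]
For large $\Lambda_0$, it follows that $\ell\ge c\log\Lambda\ge1$. The choice of $\ell$ also gives $6/(nK)\le a^2\beta^{2\ell}$.

Take $X=(U,V_{n,K})$ and $D=1/2$. We check that this example is admissible. Its dimension is $g+n\le d$. Since $|U|\le1/2$, we have $4^K\le\rho^2\le4^K+1$, and so $D\le\rho^2$ and $\log(e\rho^2/D)\le L$. Consider a subset of the support of diameter at most $r$. Its two projections are covered by $81^g$ and by $9n$ sets of diameter at most $r/4$, respectively. Products of these sets have diameter at most $r/2$, and there are at most $81^g\cdot9n\le2^s$ of them. Thus Assumption~\ref{ass:data} holds.

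The reconstruction $\hat X=(0,V_{n,K})$ has squared error at most $1/4$. By Lemma~\ref{lem:V}(i), $R_2(D)\le\log(2n)+3\le s$. By Lemma~\ref{lem:deep}, every pruning of cost at most $D$ has entropy at least $(g\ell/2)\log2$. Therefore
\[
H(\cP)-R_2(D)\ge cs\log\Lambda-s .
\]
For large $\Lambda_0$, this is at least a constant multiple of $s\log(2+\Lambda)=\Psi(s,d,L)$.

\underline{(Case 2)} $\Lambda<\Lambda_0$. Here $\Psi(s,d,L)\le Cs$. Let $X$ be uniform on $\{-1,1\}^g$ and let $D=3g/4$. Assumption~\ref{ass:data} holds because $4g\le s$, and $\log(e\rho^2/D)=\log(16e/3)\le L$. By Lemma~\ref{lem:rigid} with $V=0$ and $a=\ell=1$, a node of depth $m$ has probability $2^{-m}$ and variance $g-m$. Every pruning thus satisfies $\cost(\cP)=g-H(\cP)/\log2$. Cost at most $D$ forces $H(\cP)\ge(g/4)\log2$.

Now flip each coordinate of $X$ independently with probability $1/4$, and divide the result by two. This reconstruction has mean squared error $3g/4$, so $R_2(D)\le g(\log2-h(1/4))$. Hence
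\[
H(\cP)-R_2(D)\ge g\big(h(1/4)-\tfrac34\log2\big)\ge g/25\ge c\,\Psi(s,d,L),
\]
which completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:count}}

(i) Let $n=k/2$ and $g=\lfloor\beta^2n/(12\alpha)\rfloor$. It suffices to prove a lower bound of $2^{g-1}$ cells, and this is trivial if $g=0$. Otherwise take $X=(U,V_{n,1})$ with $\ell=1$ and $a^2=1/(2\alpha g)$. Its dimension is $g+n\le k$, and $6/n\le a^2\beta^2$. The $k$ centers $(0,\pm e_j)$ show that $\OPT_k\le ga^2=1/(2\alpha)$. A pruning of cost at most $\alpha\,\OPT_k\le1/2$ has at least $2^{g-1}$ cells by Lemma~\ref{lem:deep}.

(ii) Write $k=2N$ with $N=2^\ell$. Let $U$ be as in \eqref{eq:U} with $g=a=1$, so that $U$ is uniform on $N$ values. Set
\[
T:=\sqrt{32\alpha},\qquad w:=\beta^{2\ell}/(NT)^2,\qquad D:=2w .
\]
Let $\mathcal V$ be the centered arithmetic progression with $N$ terms and spacing $T$. It does not contain zero, because $N$ is even. Independently of $U$, let $V$ be uniform on $\mathcal V$ with probability $w$, and zero otherwise. Then $\E V^2\le\beta^{2\ell}$, so \eqref{eq:V} holds by the Cauchy--Schwarz inequality.

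Take $X=(U,V)$. Place centers at $(u,0)$ for each value $u$ of $U$, and at $(0,v)$ for each $v\in\mathcal V$. These $k$ centers show that $\OPT_k\le w\,\E U^2\le D$. Since $\rho^2\le16+N^2T^2$, we also have $\log(e\rho^2/D)\le C\log(k\alpha)$.

By Lemma~\ref{lem:rigid}, the nodes of depth $\ell$ divide the support into the $N$ columns $\{U=u\}$. In a pruning, each column either lies in one cell or is a union of cells. If there are at most $N^2/4=k^2/16$ cells, then at least $N/2$ columns meet at most $N/2$ cells each. Fix such a column. A centroid can be at distance less than $T/2$ from at most one of the points $(u,v)$ with $v\in\mathcal V$. So at least $N/2$ of these points are at distance at least $T/2$ from their own centroid. Each has probability $w/N^2$, and therefore
\[
\cost(\cP)\ge\frac N2\cdot\frac N2\cdot\frac{w}{N^2}\cdot\frac{T^2}{4}=\alpha D ,
\]
as claimed. \qed

\end{document}
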